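\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\toP}{\overset{\Prob}{\rightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{condPone}{Condition (P1)}
\newtheorem*{condPtwo}{Condition (P2)}
\newtheorem*{condE}{Condition (E)}
\newtheorem*{condV}{Condition (V)}
\newtheorem*{condO}{Condition (O)}
\newtheorem*{condA}{Condition (A)}
\newtheorem*{condT}{Condition (T)}

\begin{document}

\title{A Direct Proof of the Central Limit Theorem for Local Parametric
Estimation in High Frequency Data}
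\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stable central limit theorem of
Potiron and Mykland for the local parametric estimator of
$\Theta=T^{-1}\int_0^T\theta_t^*dt$. The known proof rests on an extension of
Jacod's stable limit theorem to random grids. We replace it by one identity for
a bounded discrete-time martingale. The proof also shows that the original
statement needs a correction in one case. When the parameter is an It\^o process
and the observation times are endogenous, an explicit centering term appears,
and a counterexample shows that it cannot be dropped. This term vanishes for
regular observations, for smooth parameters, and whenever the martingale
property and moment bound used in the original argument hold.
\end{abstract}

\textbf{Keywords}: conditional characteristic function; endogenous sampling;
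integrated parameter; stable convergence

\section{Introduction}

Many quantities in high-frequency statistics, starting with integrated
volatility, are time averages
\[
\Theta:=\frac1T\int_0^T\theta_s^*\,ds
\]
of a latent parameter. The \emph{local parametric estimator} (LPE) fits a
parametric model on short blocks of data and averages the results. Potiron and
Mykland (2020), hereafter PM,\footnote{Theorem and equation numbers refer to
the version of August 22, 2018 of arXiv:1603.05700.} state that the LPE is
asymptotically mixed normal at rate $n^{1/2}$ as soon as the parametric
estimator behaves well uniformly in the parameter. Their Theorem 1 treats
regular observation times and their Theorem 2 treats random ones.

\smallskip
PM verify the hypotheses of the stable limit theorem of Jacod (1997), and assert
that its proof carries over from regular grids to grids of stopping times. Most
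of the difficulty lies in that theorem. Its proof establishes tightness in
Skorokhod space jointly with a countable family of martingales, realizes the
limit points on an extension of the probability space, and identifies them
through a characterization of conditionally Gaussian martingales (see also Jacod
and Shiryaev (2003, Section IX.7)). The recent extension by Brutsche (2026)
takes the same route. The more elementary stable limit theorems of Hall and
Heyde (1980) and H\"ausler and Luschgy (2015, Theorem 6.1) require a nesting or
measurability condition that fails in high-frequency asymptotics.

\smallskip
We compute the characteristic function of the estimation error directly. Several
ingredients are classical. Deducing stable convergence from the weak convergence
of a product martingale to $1$ is the method of Hall and Heyde (1980, Chapter 3),
after McLeish (1974). The product we use, and the device of stopping it before
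its denominator gets small, are familiar from Jacod, K\l opotowski and M\'emin
(1982) and Jakubowski (1986). The projection on a reference martingale is that
of Kunita and Watanabe (1967). Our contribution is to observe that a discrete
Girsanov formula, identity (\ref{key}) below, does the job of the nesting
condition. No convergence in path space is needed, and the identity is the same
whether or not the grid is random. Besides textbook martingale calculus, we use
only L\'evy's continuity theorem.

\smallskip
One case of Theorem 2 in PM cannot be proved, because it is false. If $\theta^*$
is an It\^o process and the observation times depend on its path, the error made
by freezing the parameter on each block can be of exact order $n^{-1/2}$. This
effect of skewed sampling is known for Riemann sums (Fukasawa (2011, Lemma 2.9))
and for realized volatility (Li et al. (2014)). We keep the hypotheses of PM and
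identify the missing term by an integration by parts. We also make explicit a
regularity condition on the asymptotic variance which they use without stating
it.

\smallskip
Section \ref{model} recalls the model and Section \ref{secCLT} states the
theorems. Section \ref{examples} shows by example that both amendments are
necessary, and Section \ref{conclusion} concludes. All proofs are in the
Appendix.

\section{The Locally Parametric Model}\label{model}

\subsection{Data-generating mechanism}

The filtered space $(\Omega,\mathcal F,(\J_t)_{t\ge0},\Prob)$ satisfies the
usual conditions. The parameter $\theta_t^*$ is progressively measurable with
values in $K\subset\R^p$. It is locally bounded: for given compact sets
$K_m\uparrow K$, the events
$\Omega_m:=\{\theta_t^*\in K_m\text{ for all }t\le T\}$ satisfy
$\Prob(\Omega_m)\to1$.

\smallskip
For each $n$, the observation times $0=\tau_0<\tau_1<\cdots$ are finite stopping
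times, $N_n$ of which lie in $(0,T]$. We omit the index $n$ where possible. The
$j$th return and the duration $\Delta\tau_j:=\tau_j-\tau_{j-1}$ are a measurable
function of the past, of the path of $\theta^*$ on $[\tau_{j-1},\tau_j]$, and of
an innovation $U_j$. The innovations are IID, and $U_j$ is
$\J_{\tau_j}$-measurable and independent of $\J_{\tau_{j-1}}$.

\subsection{Asymptotics}

The horizon $T$ is fixed and $n\to\infty$. A block consists of $h=h_n$
observations, where $h/n\to0$. We set
\[
S_k:=\tau_{kh},\qquad T_k:=S_k\wedge T,\qquad \Delta T_k:=T_k-T_{k-1},
\]
and $\Delta_kX:=X_{T_k}-X_{T_{k-1}}$ for a process $X$. The number of blocks
that start before $t$ is $B_n(t):=\min\{k\ge0:T_k\ge t\}$, so that
$B_n:=B_n(T)$ blocks cover $[0,T]$.\footnote{Other conventions for the block at
the edge give the same results, see Remark \ref{edge}.} Sums, products and
maxima without limits run over $1\le k\le B_n$. We write $\E_k$ for the
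conditional expectation given $\J_{S_k}$. On the event
$\{k\le B_n\}=\{S_{k-1}<T\}$, the operator $\E_{k-1}$ agrees with conditioning
on $\J_{T_{k-1}}$.

\subsection{Estimation}

If $\widehat\Theta_k$ denotes the parametric estimate on block $k$, the LPE is
\[
\widehat\Theta^{(n)}:=\frac1T\sum\widehat\Theta_k\,\Delta T_k .
\]
Now run the model on block $k$ with the same innovations, but from a fixed
non-random past and with a constant parameter $\theta$. This produces an
estimate $\widetilde\Theta_k^\theta$ and a block length
$\widetilde\Delta_k^\theta$. All we use about them is that they are jointly
measurable functions of $\theta$ and of the innovations of block $k$. The
normalized parametric error is
\[
\xi_k^\theta:=n^{1/2}T^{-1}\big(\widetilde\Theta_k^\theta-\theta\big)
\widetilde\Delta_k^\theta .
\]
We write $\widetilde\Theta_k$, $\widetilde\Delta_k$ and $\xi_k$ for the values
of these quantities at $\theta=\theta_{T_{k-1}}^*$.

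\section{The central limit theorem}\label{secCLT}

\begin{definition}(Stable convergence)
Let $Z$ be defined on an extension of $(\Omega,\mathcal F,\Prob)$. We say that
$Z_n\to Z$ stably if $\E[f(Z_n)\one_A]\to\E[f(Z)\one_A]$ whenever $A\in\J_T$ and
$f$ is bounded and continuous.
\end{definition}

We write the conditions of PM in a form that serves both sampling schemes. The
first two are alternatives.

\begin{condPone}
We have $h=o(n^{1/2})$ and $d\theta_t^*=a_t\,dt+d\mu_t$ with
$\mu_t=\int_0^t\sigma_s\,dW_s$, where $W$ is a Brownian motion and $a,\sigma$
are adapted and locally bounded.
\end{condPone}

\begin{condPtwo}
The oscillations
$\omega_k:=\sup_{T_{k-1}\le s\le T_k}|\theta_s^*-\theta_{T_{k-1}}^*|$ satisfy
$\max\E_{k-1}[\omega_k^2]=o_p(n^{-1})$.
\end{condPtwo}

\begin{condE}
There are covariance matrices $V_\theta$, measurable in $\theta$ and bounded on
each $K_m$, such that for all $m$ and $\epsilon>0$, uniformly in $\theta\in K_m$
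and in $k$,
\begin{gather*}
\E[\xi_k^\theta]=o(h/n),\qquad
\var[\xi_k^\theta]=T^{-1}V_\theta\,\E[\widetilde\Delta_k^\theta]+o(h/n),\\
\E\big[|\xi_k^\theta|^2\one_{\{|\xi_k^\theta|>\epsilon\}}\big]=o(h/n).
\end{gather*}
\end{condE}

\begin{condO}
There is a continuous square-integrable martingale $M$, of any finite dimension,
such that
\[
\sum_{k\le B_n(t)}\E_{k-1}[\xi_k\,\Delta_kN]\toP0\qquad\text{for all }t\le T
\]
whenever $N$ is a component of $M$ or a bounded martingale orthogonal to $M$.
\end{condO}

\begin{condA}
The frozen blocks approximate the actual ones:
\begin{gather}
n^{1/2}\sum\big(\widehat\Theta_k\Delta T_k
-\widetilde\Theta_k\widetilde\Delta_k\big)\toP0,\label{A1}\\
n^{1/2}\sum\E_{k-1}\big[|\widetilde\Delta_k-\Delta T_k|\big]\toP0.\label{A2}
\end{gather}
\end{condA}

Up to normalization, Conditions (E), (O) and (A) are respectively (36)--(38),
(39)--(40) and (41)--(42) in PM. The next condition is implicit in their proof,
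which applies to $V_{\theta^*}$ a result on Riemann sums of left-continuous
processes. It holds in particular if $V$ and $\theta^*$ are continuous.

\begin{condV}
Almost surely, $s\mapsto V_{\theta_s^*}$ is left-continuous at Lebesgue-almost
every $s\in[0,T]$.
\end{condV}

To describe the limit, take a Brownian motion $\widetilde W$ independent of
$\mathcal F$ on a product extension, and set
$\widetilde Z_t:=T^{-1/2}\int_0^tV_{\theta_s^*}^{1/2}d\widetilde W_s$. Then
$\langle\widetilde Z,\widetilde Z\rangle_t=T^{-1}\int_0^tV_{\theta_s^*}ds$ and
$\langle\widetilde Z,M\rangle=0$. Given $\mathcal F$, the variable
$\widetilde Z_T$ is centered normal with covariance
$T^{-1}\int_0^TV_{\theta_s^*}ds$.

\subsection{Regular observation case}

Let $\tau_j=jT/n$ and $\Delta T_k=\widetilde\Delta_k^\theta=Th/n$. Then
(\ref{A2}) is trivial, and Conditions (E), (O) and (A) reduce to (23)--(25),
(27)--(28) and (29) in PM.\footnote{The variance condition becomes
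$\var[h^{1/2}(\widetilde\Theta_k^\theta-\theta)]=V_\theta+o(1)$. The additional
factor $T$ in (24) of PM is a misprint, as their (37) and Remark 1 show.} The
following is their Theorem 1.

\begin{theorem}\label{reg}(Regular observation times)
Assume Conditions (E), (O), (A) and (V), and either (P1) or (P2). Then, stably,
\begin{equation}\label{clt}
n^{1/2}\big(\widehat\Theta^{(n)}-\Theta\big)\to\widetilde Z_T .
\end{equation}
\end{theorem}

\subsection{Non regular observation case}

For random times we add (34)--(35) in PM, read as covering every duration that
starts before $T$.

\begin{condT}
We have $\E[N_n]=O(n)$ and
\[
\max_{j:\,\tau_{j-1}<T}\E\big[(\Delta\tau_j)^3\mid\J_{\tau_{j-1}}\big]
=O_p(n^{-3}).
\]
\end{condT}

The interaction between the times and the parameter is measured by
\[
\beta_n:=n^{1/2}T^{-1}\sum\Delta T_k\,\Delta_k\theta^* .
\]

\begin{theorem}\label{main}(Non regular observation times)
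Assume Conditions (T), (E), (O), (A) and (V), and either (P1) or (P2). Then,
stably,
\begin{equation}\label{cltbeta}
n^{1/2}\big(\widehat\Theta^{(n)}-\Theta\big)+\beta_n\to\widetilde Z_T .
\end{equation}
Moreover $\beta_n\toP0$, so that (\ref{clt}) holds, in each of the following
cases.
\begin{itemize}
\item[(a)] Condition (P2) holds.
\item[(b)] The observations are regular.
\item[(c)] Condition (P1) holds and, for $\mu$ stopped at each time of some
localizing sequence that bounds $\sigma$,
\begin{equation}\label{casec}
n\sum\E_{k-1}\big[(\Delta T_k)^3\big]\toP0,\qquad
n^{1/2}\sum\E_{k-1}\big[\Delta T_k\,\Delta_k\mu\big]\toP0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}(Comparison with the original statement)
Theorem 2 in PM claims (\ref{clt}) under (P1) without further restriction. Its
proof localizes, uses the first convergence in (\ref{casec}), and treats the
variables $\int_{T_{k-1}}^{T_k}(\mu_s-\mu_{T_{k-1}})ds$ as martingale
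differences. By integration by parts, their conditional means are
$\E_{k-1}[\Delta T_k\Delta_k\mu]$. Case (c) therefore contains every situation
in which that argument is valid. With endogenous times these means need not
vanish, and (\ref{clt}) can fail.
\end{remark}

\section{Examples}\label{examples}

In both examples $T=1$, $K=\R$, and $(\J_t)$ is the augmented filtration of two
independent Brownian motions $W$ and $W'$. Let $\varepsilon_j$ be the product of
the signs of the increments of $W'$ over the two halves of
$[\tau_{j-1},\tau_j]$. The $j$th return is
$(\theta_{\tau_{j-1}}^*,\varepsilon_j)$ and the innovation is
$U_j=(\Delta\tau_j,\varepsilon_j)$. We write $e_k$ for the sum of the $h$ signs
in block $k$.

\subsection{Endogenous observation times}

Take $\theta^*=W$, any $h=o(n^{1/2})$, and
\[
\tau_j:=\inf\big\{t>\tau_{j-1}:
W_t-W_{\tau_{j-1}}\notin(-n^{-1/2},2n^{-1/2})\big\}.
\]
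As local estimator we use
$\widehat\Theta_k:=\theta_{T_{k-1}}^*+e_k/(n(S_k-S_{k-1}))$, which is a function
of the returns and durations of block $k$.

\begin{theorem}\label{counter}(Non-zero centering)
This model satisfies Conditions (T), (P1), (A), (V), (E) with $V_\theta=1/2$,
and (O) with $M=0$. However $\beta_n\toP1/3$, so that
$n^{1/2}(\widehat\Theta^{(n)}-\Theta)$ converges in law to
$\mathcal N(-1/3,1/2)$.
\end{theorem}

\subsection{Discontinuous asymptotic variance}

Take regular times, $h=1$ and $\theta_t^*=t$. Let $V_\theta=1$ for rational
$\theta$ and $V_\theta=2$ otherwise, and let $\widehat\Theta_k$ be the value of
$\theta+V_\theta^{1/2}\varepsilon_k$ at $\theta=\theta_{T_{k-1}}^*$. Conditions
(P1), (E) and (A) are immediate, and (O) holds with $M=(W,W')$ as in Section
\ref{proofcounter}. Since every $T_k$ is rational,
\[
n^{1/2}\big(\widehat\Theta^{(n)}-\Theta\big)
=n^{-1/2}\Big(\sum\varepsilon_k-\tfrac12\Big)\to\mathcal N(0,1)
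\]
in law, whereas $\int_0^1V_{\theta_s^*}ds=2$. Hence Condition (V) cannot simply
be omitted, even from Theorem \ref{reg}.

\section{Conclusion}\label{conclusion}

The limit theory of the LPE follows from a Taylor expansion of conditional
characteristic functions, a projection in $L^2$ and a discrete Girsanov formula.
With endogenous times and an It\^o parameter, applications of the theory should
also check whether $\beta_n$ vanishes.

\begin{thebibliography}{99}

\bibitem{B} Brutsche, J. (2026). \emph{Stable convergence of partial sum
processes towards discontinuous limits}. arXiv:2608.12740.

\bibitem{F} Fukasawa, M. (2011). Discretization error of stochastic integrals.
\emph{Annals of Applied Probability} 21, 1436-1465. Numbering as in
arXiv:1004.2107.

\bibitem{HH} Hall, P. and C.C. Heyde (1980). \emph{Martingale Limit Theory and
its Application}. Academic Press.

\bibitem{HL} H\"ausler, E. and H. Luschgy (2015). \emph{Stable Convergence and
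Stable Limit Theorems}. Springer.

\bibitem{J} Jacod, J. (1997). On continuous conditional Gaussian martingales and
stable convergence in law. \emph{S\'eminaire de Probabilit\'es XXXI}, 232-246.

\bibitem{JKM} Jacod, J., A. K\l opotowski and J. M\'emin (1982). Th\'eor\`eme de
la limite centrale et convergence fonctionnelle vers un processus \`a
accroissements ind\'ependants: la m\'ethode des martingales. \emph{Annales de
l'Institut Henri Poincar\'e B} 18, 1-45.

\bibitem{JS} Jacod, J. and A. Shiryaev (2003). \emph{Limit Theorems for
Stochastic Processes} (2nd ed.). Springer.

\bibitem{Ja} Jakubowski, A. (1986). Principle of conditioning in limit theorems
for sums of random variables. \emph{Annals of Probability} 14, 902-915.

\bibitem{KW} Kunita, H. and S. Watanabe (1967). On square integrable
martingales. \emph{Nagoya Mathematical Journal} 30, 209-245.

\bibitem{LMRZZ} Li, Y., P.A. Mykland, E. Renault, L. Zhang and X. Zheng (2014).
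Realized volatility when sampling times are possibly endogenous.
\emph{Econometric Theory} 30, 580-605.

\bibitem{L} Lorden, G. (1970). On excess over the boundary. \emph{Annals of
Mathematical Statistics} 41, 520-527.

\bibitem{M} McLeish, D.L. (1974). Dependent central limit theorems and
invariance principles. \emph{Annals of Probability} 2, 620-628.

\bibitem{PM} Potiron, Y. and P.A. Mykland (2020). Local parametric estimation in
high frequency data. \emph{Journal of Business \& Economic Statistics} 38,
679-692. arXiv:1603.05700.

\end{thebibliography}

\section*{APPENDIX}
\section{Proofs}

\subsection{Preliminaries}

We use two standard facts about variables $y_k$ adapted to a discrete
filtration.
\begin{itemize}
\item[(L1)] If $y_k\ge0$ and $\sum\E_{k-1}[y_k]$ is $O_p(1)$ or $o_p(1)$, then
so is $\sum y_k$.
\item[(L2)] If $\sum\E_{k-1}[|y_k|^2]\toP0$, then
$\sum(y_k-\E_{k-1}[y_k])\toP0$. Likewise, It\^o integrals tend to $0$ in
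probability when their quadratic variations do.
\end{itemize}
Both follow by stopping before the sum of conditional expectations (or the
quadratic variation) exceeds a given level and applying Markov's inequality.

\smallskip
Condition (T) gives $B_n\le N_n/h+1=O_p(n/h)$. By (L1), it also gives
$\sum_{j:\tau_{j-1}<T}(\Delta\tau_j)^3=O_p(n^{-2})$. The Jensen and
Cauchy-Schwarz inequalities then yield
\begin{equation}\label{mesh}
\sum(\Delta T_k)^3=O_p(h^2/n^2),\qquad
\sum(\Delta T_k)^2\le\Big(T\sum(\Delta T_k)^3\Big)^{1/2}=O_p(h/n).
\end{equation}
In particular $\max\Delta T_k\toP0$. We set $\underline s:=T_{k-1}$ for
$s\in(T_{k-1},T_k]$.

\subsection{Proof of Theorems \ref{reg} and \ref{main}}

Regular times satisfy Condition (T), so Theorem \ref{reg} is case (b) of Theorem
\ref{main}. With
$D_n:=n^{1/2}T^{-1}\int_0^T(\theta_s^*-\theta_{\underline s}^*)ds$, we have
\begin{align*}
n^{1/2}\big(\widehat\Theta^{(n)}-\Theta\big)=\sum\xi_k-D_n
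&+\frac{n^{1/2}}{T}\sum\big(\widehat\Theta_k\Delta T_k
-\widetilde\Theta_k\widetilde\Delta_k\big)\\
&+\frac{n^{1/2}}{T}\sum\theta_{T_{k-1}}^*\big(\widetilde\Delta_k-\Delta T_k\big).
\end{align*}
The last two terms are $o_p(1)$ by Condition (A), (L1) and the local boundedness
of $\theta^*$. It remains to treat $D_n$ and $\sum\xi_k$.

\subsubsection*{Step 1. We show $D_n-\beta_n\toP0$, and $\beta_n\toP0$ in cases
(a)--(c)}

Under (P2), (L1) gives $\sum\omega_k^2=o_p(1/h)$. Both $|D_n|$ and $|\beta_n|$
are at most $n^{1/2}T^{-1}\sum\omega_k\Delta T_k$, which is $o_p(1)$ by
Cauchy-Schwarz and (\ref{mesh}). This includes case (a).

\smallskip
Under (P1), integration by parts on each block gives
\[
\beta_n-D_n=n^{1/2}T^{-1}\int_0^T(s-\underline s)\,d\theta_s^* .
\]
By (\ref{mesh}), the drift part is $O_p(h/n^{1/2})$ and the martingale part has
quadratic variation $O_p(h^2/n)$. Hence $\beta_n-D_n\toP0$. In case (b), the sum
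defining $\beta_n$ telescopes to $hn^{-1/2}(\theta_T^*-\theta_0^*)\to0$. In case
(c), the drift contributes $O_p(h/n^{1/2})$ to $\beta_n$. After localization,
the Young and Burkholder-Davis-Gundy (BDG) inequalities give
\[
\E_{k-1}\big[|\Delta T_k\Delta_k\mu|^2\big]
\le\E_{k-1}\big[(\Delta T_k)^3+|\Delta_k\mu|^6\big]
\le C\,\E_{k-1}\big[(\Delta T_k)^3\big],
\]
so that $\beta_n\toP0$ by (\ref{casec}) and (L2).

\subsubsection*{Step 2. We compute the conditional moments}

For the rest of the proof, fix $u\in\R^p$ and set
\[
x_k:=u^\top\xi_k,\quad v_k:=\E_{k-1}[x_k^2],\quad
g_s:=T^{-1}u^\top V_{\theta_s^*}u,\quad v(t):=\int_0^tg_s\,ds .
\]
We claim that for all $\epsilon>0$ and $t\le T$,
\begin{equation}\label{moments}
\sum\big|\E_{k-1}[x_k]\big|\toP0,\quad
\sum\E_{k-1}\big[x_k^2\one_{\{|x_k|>\epsilon\}}\big]\toP0,\quad
\sum_{k\le B_n(t)}v_k\toP v(t).
\end{equation}
The innovations of block $k$ are independent of $\J_{S_{k-1}}$. The conditional
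moments of $\xi_k$ are therefore the moments of $\xi_k^\theta$ evaluated at
$\theta=\theta_{T_{k-1}}^*$. On each $\Omega_m$, the $O_p(n/h)$ remainders in
Condition (E) add up to $o_p(1)$. This proves the first two claims and, together
with (\ref{A2}), shows that
\[
\sum_{k\le B_n(t)}v_k
=\sum_{k\le B_n(t)}g_{T_{k-1}}\E_{k-1}[\Delta T_k]+o_p(1).
\]
The paths of $g$ are bounded, and $\E[\sum(\Delta T_k)^2]\to0$ by (\ref{mesh})
and bounded convergence. So (L2) allows us to remove $\E_{k-1}$, which leaves
$\int_0^{T_{B_n(t)}}g_{\underline s}\,ds$. Along any subsequence on which
$\max\Delta T_k\to0$ almost surely, this tends to $v(t)$ by Condition (V) and
dominated convergence. The third claim follows.

\subsubsection*{Step 3. We show that Condition (O) extends to all bounded
martingales}

We identify $Y\in L^2(\J_T)$ with the martingale $Y_t=\E[Y\mid\J_t]$, so that
$\Delta_kY=\E_k[Y]-\E_{k-1}[Y]$. Our goal is to prove that, for bounded $Y$,
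\begin{equation}\label{orth}
\max_{r\le B_n}\Big|\sum_{k\le r}\E_{k-1}[x_k\Delta_kY]\Big|\toP0 .
\end{equation}
The variable $Q_n(Y):=\sum\E_{k-1}[(\Delta_kY)^2]$ has mean at most $\E[Y^2]$.
For any variables $z_k$ and any random set $I$ of blocks, Cauchy-Schwarz gives
\begin{equation}\label{CS}
\Big|\sum_{k\in I}\E_{k-1}[z_k\Delta_kY]\Big|^2
\le Q_n(Y)\sum_{k\in I}\E_{k-1}\big[|z_k|^2\big].
\end{equation}
Thus $C_n(Y,t):=\sum_{k\le B_n(t)}\E_{k-1}[x_k\Delta_kY]$ satisfies, for all
$c,\epsilon>0$,
\begin{equation}\label{equi}
\Prob\big(|C_n(Y,t)|>\epsilon\big)
\le\Prob\Big(\sum v_k>c\Big)+c\,\epsilon^{-2}\,\E[Y^2].
\end{equation}
Since $\sum v_k=O_p(1)$, the set $\mathcal H$ of those $Y$ for which
$C_n(Y,t)\toP0$ for all $t$ is a closed subspace of $L^2(\J_T)$.

\smallskip
First, $\mathcal H$ contains $\one_A(N_T-N_s)$ for any component $N$ of $M$,
$s\le T$ and $A\in\J_s$. Indeed, this variable is the $L^2$ limit of
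$Y^n:=\one_A(N_T-N_{T_{B_n(s)}})$, because $N$ is continuous. By Condition (O),
\[
C_n(Y^n,t)=\one_A\big(C_n(N_T,t\vee s)-C_n(N_T,s)\big)\toP0,
\]
and (\ref{equi}) takes care of the difference.

\smallskip
Next, let $Y$ be bounded. Write $Y=Y'+Y''$, where $Y'\in\mathcal H$ is the
orthogonal projection of $Y$ on the closed span of the variables
$\one_A(N_T-N_s)$. By Doob's inequality, $Y'_t$ is continuous and starts at $0$.
The relations $\E[Y''\one_A(N_T-N_s)]=0$ say that the martingale $Y''_t$ is
orthogonal to $M$. If we stop it at $\rho_m:=\inf\{t:|Y'_t|\ge m\}\wedge T$, it
remains orthogonal to $M$ and is bounded by $\|Y\|_\infty+m$. So
$Y''_{\rho_m}\in\mathcal H$ by Condition (O). Letting $m\to\infty$ gives
$Y''\in\mathcal H$, and hence $Y\in\mathcal H$.

\smallskip
Finally, let $t_l:=lT/m$ for $0\le l\le m$. By (\ref{CS}) and (\ref{moments}),
the maximum in (\ref{orth}) is at most
\[
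\max_l|C_n(Y,t_l)|
+Q_n(Y)^{1/2}\Big(\max_l\big(v(t_l)-v(t_{l-1})\big)+o_p(1)\Big)^{1/2}.
\]
As $Q_n(Y)=O_p(1)$ and $v$ is continuous, (\ref{orth}) follows by letting
$n\to\infty$ and then $m\to\infty$.

\subsubsection*{Step 4. We show $\sum\xi_k\to\widetilde Z_T$ stably}

By L\'evy's continuity theorem under $\Prob(\,\cdot\mid A)$, it suffices to
prove that
\begin{equation}\label{goal}
\E\big[\one_Ae^{i\sum x_k}\big]\to\E\big[\one_Ae^{-v(T)/2}\big]
\qquad\text{for all }A\in\J_T.
\end{equation}
Since $v(T)$ is finite, we may assume that $A\subset\{e^{-v(T)/2}>\delta\}$ for
some $\delta\in(0,1)$. We set $Y:=\one_Ae^{-v(T)/2}$ and
\[
\phi_k:=\E_{k-1}[e^{ix_k}],\quad
\eta_k:=\frac{e^{ix_k}}{\phi_k}-1,\quad
\gamma_k:=\E_{k-1}[\eta_kY],\quad
\Gamma_r:=\sum_{k\le r}\gamma_k,
\]
with $\eta_k:=0$ if $\phi_k=0$.

\smallskip
We start with the usual Lindeberg expansion. Let
$w_k:=\E_{k-1}[x_k^2(1\wedge|x_k|)]$. Splitting at $|x_k|=\epsilon$ and using
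(\ref{moments}) gives $\sum w_k\toP0$ and $\max v_k\toP0$. By Taylor's formula,
\[
|\phi_k-1+v_k/2|\le\big|\E_{k-1}[x_k]\big|+w_k .
\]
Hence $\sum(\phi_k-1)\toP-v(T)/2$ and $\sum|\phi_k-1|^2\toP0$. When
$|\phi_k-1|\le1/2$, we have
\[
|\log\phi_k-(\phi_k-1)|\le|\phi_k-1|^2,\qquad
|\eta_k-ix_k|\le2|\phi_k-1|+|e^{ix_k}-1-ix_k| .
\]
As $|e^{ix}-1-ix|^2\le4x^2(1\wedge|x|)$, we obtain
\begin{equation}\label{taylor}
\prod\phi_k\toP e^{-v(T)/2},\qquad
\sum\E_{k-1}\big[|\eta_k-ix_k|^2\big]\toP0 .
\end{equation}
The variable $\eta_k$ is $\J_{S_k}$-measurable with $\E_{k-1}[\eta_k]=0$, so
that $\gamma_k=\E_{k-1}[\eta_k\Delta_kY]$. Combining (\ref{orth}),
(\ref{taylor}) and (\ref{CS}) with $z_k=\eta_k-ix_k$, we get
\[
\Gamma^*:=\max_{r\le B_n}|\Gamma_r|\toP0 .
\]

\smallskip
We come to the key identity. Let $\kappa$ be the largest
$r\in\{0,\dots,B_n\}$ such that $|\phi_1\cdots\phi_k|\ge\delta$ and
$|\Gamma_k|\le1$ for all $1\le k\le r$. The event $\{k\le\kappa\}$ belongs to
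$\J_{S_{k-1}}$. Therefore
\[
L_r:=\prod_{k\le r\wedge\kappa}(1+\eta_k)
=\prod_{k\le r\wedge\kappa}\frac{e^{ix_k}}{\phi_k}
\]
is a martingale, bounded by $1/\delta$, and
\begin{equation}\label{key}
\begin{split}
\E\big[(L_r-1)Y\big]
&=\sum_{k=1}^r\E\big[\one_{\{k\le\kappa\}}L_{k-1}\eta_kY\big]\\
&=\sum_{k=1}^r\E\big[\one_{\{k\le\kappa\}}L_{k-1}\gamma_k\big]
=\E\big[L_r\Gamma_{r\wedge\kappa}\big].
\end{split}
\end{equation}
The last equality holds because $L_{k-1}=\E_{k-1}[L_r]$ and
$\one_{\{k\le\kappa\}}\gamma_k$ is bounded and $\J_{S_{k-1}}$-measurable.
Letting $r\to\infty$ for fixed $n$, we deduce that
\begin{equation}\label{weak}
\big|\E[L_\kappa Y]-\E[Y]\big|\le\delta^{-1}\,\E[1\wedge\Gamma^*]\to0 .
\end{equation}

Since $|\phi_k|\le1$, the event $\{\kappa<B_n\}$ requires
$|\prod\phi_k|<\delta$ or $\Gamma^*>1$. By (\ref{taylor}) and the choice of $A$,
it follows that $\Prob(A\cap\{\kappa<B_n\})\to0$. On $\{\kappa=B_n\}$ we have
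\[
L_\kappa Y=\one_A\,e^{i\sum x_k}\,\frac{e^{-v(T)/2}}{\prod\phi_k}.
\]
Thus $L_\kappa Y-\one_Ae^{i\sum x_k}$ is bounded and tends to $0$ in
probability, and (\ref{weak}) becomes (\ref{goal}). Together with Step 1, this
proves (\ref{cltbeta}) and both theorems. \qed

\begin{remark}\label{edge}(Edge effects)
One may let $B_n(t)$ count completed blocks, or drop a last block that contains
no observation, as the formula $B_n=\lceil N_n/h\rceil$ of PM does. Each sum
then changes by at most one term, which is negligible. Indeed $\max v_k$,
$\max|\xi_k|$ and $\max|\E_{k-1}[x_k\Delta_kY]|$ are $o_p(1)$ by
(\ref{moments}), (L1) and (\ref{CS}), and a block without observation has length
$O_p(n^{-2/3})$.

Similarly, Theorem \ref{reg} allows a shorter last block if Condition (A) is
read as $n^{1/2}\sum(\widehat\Theta_k-\widetilde\Theta_k)\Delta T_k\toP0$. The
initial decomposition then has a further error of at most $|\xi_{B_n}|$, we
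still have $\beta_n=O_p(h/n^{1/2})$, and Step 2 needs (\ref{A2}) only without
its factor $n^{1/2}$.
\end{remark}

\subsection{Proof of Theorem \ref{counter} (Non-zero centering)}
\label{proofcounter}

\subsubsection*{We check the conditions}

Conditions (P1) and (V) are clear, and the strong Markov property gives the
required independence of the innovations. The increment of $W$ between two
observations is $2n^{-1/2}$ with probability $1/3$, and $-n^{-1/2}$ otherwise.
Optional stopping of $W_t^2-t$ and $W_t^3-3tW_t$ gives
\begin{equation}\label{exit}
\E[\tau_1]=2/n,\qquad \E[\tau_1W_{\tau_1}]=\tfrac23\,n^{-3/2}.
\end{equation}
By scaling, $\E[\tau_1^q]=O(n^{-q})$ for all $q\ge1$. The lengths
$\widetilde\Delta_k=S_k-S_{k-1}$ are thus IID with mean $2h/n$ and $q$th moment
$O((h/n)^q)$.

The inequality of Lorden (1970) states that a random walk with positive IID
steps distributed as $X$ overshoots any level by at most $\E[X^2]/\E[X]$ in
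mean. So $R_n:=S_{B_n}-1$ satisfies $\E[R_n]=O(h/n)$. Wald's identity then gives
$\E[N_n]\le h\,\E[B_n]=O(n)$, and Condition (T) holds.

We have $\widehat\Theta_k=\widetilde\Theta_k$, so only the last block matters in
Condition (A). The left side of (\ref{A1}) is bounded in absolute value by
$n^{1/2}(R_n\sup_{t\le1}|W_t|+h/n)$, and that of (\ref{A2}) has mean
$n^{1/2}\E[R_n]$. Both are $o_p(1)$.

Given $W$, the $\varepsilon_j$ are independent fair signs. Hence
$\xi_k^\theta=n^{-1/2}e_k$ is centered, has variance
$h/n=\frac12\E[\widetilde\Delta_k]$, and is bounded by $hn^{-1/2}\to0$. This is
Condition (E). For the same reason $\E_{k-1}[\xi_k\Delta_kW]=0$. Reflecting $W'$
after $S_{k-1}$ preserves $\xi_k$, so $\E_{k-1}[\xi_k\Delta_kW']=0$ as well. By
the Brownian representation theorem, a bounded martingale orthogonal to $W$ and
$W'$ is constant. Thus Condition (O) holds with $M=(W,W')$. By Step 3 it also
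holds with $M=0$, which has dimension $p=1$ as PM require.

\subsubsection*{We show $\beta_n\toP1/3$}

Set
\[
X_k:=n^{1/2}\widetilde\Delta_k\,(W_{S_k}-W_{S_{k-1}}),\qquad
\overline X_k:=n^{1/2}\widetilde\Delta_k
\sup_{S_{k-1}\le s\le S_k}|W_s-W_{S_{k-1}}| .
\]
Cauchy-Schwarz and BDG give $\E_{k-1}[\overline X_k^2]=O(h^3/n^2)$, so that
$\sum\E_{k-1}[\overline X_k^2]=O_p(h^2/n)=o_p(1)$. By (L1),
$|\beta_n-\sum X_k|\le2\overline X_{B_n}\toP0$.

The increments of $W$ between observations are centered and independent of the
other durations. So (\ref{exit}) gives
$\E_{k-1}[X_k]=\frac23h/n=\frac13\E_{k-1}[\widetilde\Delta_k]$. Applying (L2) to
$X_k-\widetilde\Delta_k/3$, we conclude that
\[
\beta_n=\tfrac13\sum\widetilde\Delta_k+o_p(1)
=\tfrac13(1+R_n)+o_p(1)\toP\tfrac13 .
\]
The limit law now follows from (\ref{cltbeta}). \qed

\end{document}
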